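# A Direct Proof of the IMAS² Guarantee for Joint Agent Selection and Perception in Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the $(1-1/e)$ guarantee of Shi, Suttle, Dorothy and Fu for IMAS², a greedy algorithm that chooses $k$ sensing agents together with their policies. Their theorem concerns submodular objectives and assumes that each marginal gain is at least $k/(k+1)$ times the previous one. We prove it by comparing both the optimum and the greedy value with the first gain. The optimum is at most $k$ times that gain, and the greedy value dominates a geometric series that starts from it. The argument needs no recurrence for the optimality gap, and it replaces submodularity by a single use of subadditivity, which we verify directly from the model. It also gives the best possible constant for every $k$.

## 1 Introduction

A team that monitors an uncertain environment can often spare only a few members for sensing. It must decide which members to use and how each should react to what it sees. The IMAS² algorithm of Shi et al. [1] makes both decisions greedily: each round adds the agent and policy that contribute the most mutual information. The main theorem of [1] states that, if successive gains do not fall too quickly, the result is within a factor $1-1/e$ of the optimum.

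This paper asks how much of the theory of submodular maximization that guarantee needs.

**Related work.** Nemhauser, Wolsey and Fisher [2] proved the $1-1/e$ bound for greedy maximization of a monotone submodular function under a cardinality constraint. Krause and Guestrin [3] applied it to the information carried by conditionally independent observations. Allowing only one policy per agent turns the constraint into a matroid, for which the general greedy bound is $1/2$ [4]. Chen et al. [5] likewise obtain $1/2$ for greedy policy optimization with submodular rewards.

Shi et al. [1] recover $1-1/e$ from their condition on the gains, in three stages. They first argue that the objective is submodular. They then show by induction that the optimality gap after each round is at most $k$ times the next gain. Finally, they solve the resulting recurrence as in [2].

Our upper bound on the optimum is not new. It is the base case of the induction in [1]. It also appears, under the same subadditivity hypothesis as here, in Van Over et al. [6, Eq. (10)], who extend the greedy curvature bounds of Conforti and Cornuéjols [7]. The approach of [6], which compares the greedy value with one fixed upper bound, is the closest to ours.

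**Our contributions.** We observe that the base case is the only comparison with the optimum that is required, because the condition on the gains already bounds the greedy value from below. This removes the second and third stages above and reduces the first to subadditivity of entropy. The resulting proof is two displayed lines, and it yields the factor
$$
c_k=\Big(1+\frac1k\Big)\Big(1-\Big(\frac{k}{k+1}\Big)^{k}\Big)\ \ge\ 1-\frac1e .
$$
We also show that $c_k$ cannot be improved.

**Assumptions and Scope.** Theorem 1 of [1] is stated for the case in which the objective is submodular [1, Section 4.1]. Our Theorem 1 covers every such objective, with arbitrary policy classes. For the decoupled model of [1], Lemma 1 verifies our hypothesis from first principles for both trajectory objectives.

For the joint state trajectory, [1] also asserts submodularity under coupled dynamics. That assertion is false in general, and the guarantee can fail with it (Proposition 2). For coupled dynamics, a hypothesis on the objective is therefore necessary. The two examples in Section 5 play no part in the proof of the theorem.

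## 2 Preliminary

**Notations.** Entropy $H$ and mutual information $I$ are measured in bits. For a set $A$ of agents, we write $Y_A=(Y_j)_{j\in A}$ and $\pi_A=(\pi_j)_{j\in A}$. We use three textbook facts [8]:

- $I(W;Y)=H(Y)-H(Y\mid W)$;
- $H(Y_A)\le\sum_{j\in A}H(Y_j)$;
- $H(Y_A\mid W)=\sum_{j\in A}H(Y_j\mid W)$ if the $Y_j$ are mutually independent given $W$.

The model is a decentralized partially observable Markov decision process (Dec-POMDP). It has agents $\mathcal N=\{1,\dots,N\}$, a finite horizon $T$, and finite sets of states, actions and observations. The initial state $S_0$ has law $\mu$. At time $t$:

- each agent $j$ receives an observation $O_{j,t}\sim E_j(\cdot\mid S_t)$;
- if $t<T$, it draws an action $A_{j,t}\sim\pi_j(\cdot\mid O_{j,0:t},A_{j,0:t-1})$, where $\pi_j$ belongs to a possibly infinite policy class $\Pi_j$;
- the state then moves to $S_{t+1}\sim P(\cdot\mid S_t,A_{1,t},\dots,A_{N,t})$.

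All draws use independent randomness. In particular, the observations at time $t$ are mutually independent given $S_t$. This is Assumption 1 of [1], which is phrased for pairs of agents but used there for whole groups.

Let $Y_j=O_{j,0:T}$. Everything below also holds if $Y_j$ includes agent $j$'s own actions.

A *team* $(A,\pi_A)$ is a set of agents with one policy each. For an inference target $W$, its value is
$$
f(A,\pi_A)=I(W;Y_A),
$$
where the agents outside $A$ follow given default policies. Thus $f\ge0$ and $f(\varnothing,\varnothing)=0$. We abbreviate $f(\{j\},\pi_j)$ to $f(j,\pi_j)$.

**Problem 1.** Given $1\le k\le N$, find a team $(\mathcal K^\star,\pi^\star)$ of $k$ agents with the largest value $f^\star$.

As in [1], we take this maximum and those in Algorithm 1 to be attained.

## 3 Leveraging Subadditivity for Active Perception

The only structural property we need is that a team is worth no more than the sum of its members:
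$$
f(A,\pi_A)\le\sum_{j\in A}f(j,\pi_j). \tag{1}
$$

Call $f$ *submodular* if, for every choice of $\pi_1,\dots,\pi_N$, the set function $A\mapsto f(A,\pi_A)$ has diminishing marginal gains. Every submodular $f$ satisfies (1): add the members of $A$ one at a time, and bound each gain by the gain over the empty team.

In the decoupled model, (1) can be proved without passing through submodularity. The following is Assumption 2 of [1].

**Assumption 1.** The state $s=(s_e,s_1,\dots,s_N)$ consists of an environment state and local states, and
$$
\mu(s)=\mu_e(s_e)\prod_j\mu_j(s_j),\qquad
P(s'\mid s,a)=P_e(s_e'\mid s_e)\prod_jP_j(s_j'\mid s_j,a_j).
$$
Moreover, $E_j(\cdot\mid s)$ depends only on $(s_e,s_j)$.

The two targets in the theorem of [1] are the joint trajectory $X=S_{0:T}$ and the environment trajectory $X_e=S_{e,0:T}$.

**Lemma 1.** *Under Assumption 1, let $W=X$ or $W=X_e$. Then $f(A,\pi_A)$ does not depend on the policies of agents outside $A$, and (1) holds for every team.*

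The proof is in Appendix A.

## 4 Approximation Guarantee for Joint Agent Selection and Policy Synthesis

We first recall the algorithm.

> **Algorithm 1 (IMAS² [1]).** Let $(\mathcal K^{(0)},\pi^{(0)})$ be the empty team. For $i=1,\dots,k$, form $(\mathcal K^{(i)},\pi^{(i)})$ by adding an agent $j\notin\mathcal K^{(i-1)}$ and a policy $\pi_j\in\Pi_j$ that maximize the increase in $f$. Return $(\mathcal K^{(k)},\pi^{(k)})$.

Define
$$
\Delta_i=f(\mathcal K^{(i)},\pi^{(i)})-f(\mathcal K^{(i-1)},\pi^{(i-1)}),\qquad
r=\frac{k}{k+1},\qquad c_k=\frac1k\sum_{i=0}^{k-1}r^i .
$$

**Theorem 1.** *Suppose that (1) holds for the optimal team. This is the case whenever $f$ is submodular, and for both targets under Assumption 1. If*
$$
\Delta_{i+1}\ge r\,\Delta_i\qquad(1\le i<k), \tag{2}
$$
*then*
$$
f(\mathcal K^{(k)},\pi^{(k)})\ \ge\ c_k\,f^\star\ \ge\ \Big(1-\frac1e\Big)f^\star .
$$

*Proof.* The first round selects the best single agent and policy, so (1) gives
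$$
f^\star\le\sum_{j\in\mathcal K^\star}f(j,\pi_j^\star)\le k\Delta_1 .
$$
By (2),
$$
f(\mathcal K^{(k)},\pi^{(k)})=\sum_{i=1}^k\Delta_i\ \ge\ \Delta_1\sum_{i=0}^{k-1}r^i=c_k\,k\Delta_1\ \ge\ c_k f^\star .
$$
Finally, $r\ge1-\frac1k$, so $c_k\ge\frac1k\sum_{i=0}^{k-1}(1-\frac1k)^i=1-(1-\frac1k)^k\ge1-\frac1e$. ∎

**Remark 1.** Condition (2) is the hypothesis $\Delta_i/\Delta_{i+1}\le(k+1)/k$ of [1] with denominators cleared. This is legitimate because the objectives there are monotone, so the gains are nonnegative. (Under Assumption 1, Lemma 1 shows that each gain is a conditional mutual information.) The statement in [1] also lists $i=0$, but $\Delta_0$ is not defined there and is not needed here.

**Remark 2.** The proof uses the greedy rule only in the first round. Later agents and policies may come from any method, such as a policy gradient search that finds only a local optimum, provided the gains actually obtained satisfy (2).

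## 5 Examples

The constant equals $5/6$ for $k=2$, is about $0.718$ for $k=5$, and tends to $1-1/e$ as $k\to\infty$. Our first example shows that the short proof loses nothing. It adapts the standard worst case for greedy maximum coverage (see [9]).

**Proposition 1.** *For every $k$, there are a Dec-POMDP satisfying Assumption 1 and a run of Algorithm 1 that satisfies (2) and has value exactly $c_kf^\star>0$, for both targets.*

The second example shows that hypothesis (1) cannot be dropped when the dynamics are coupled.

**Proposition 2.** *There is a Dec-POMDP as in Section 2, with $W=X$ and $k=2$, in which every run of Algorithm 1 satisfies (2) and has positive value at most $f^\star/2$.*

Both proofs are in Appendix A. In the second example, a state records the sum of two actions, so conditioning on the trajectory makes the two agents' histories dependent. The example therefore also contradicts Lemmas 1 and 3 of [1] in the coupled case.

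## 6 Conclusion

The IMAS² guarantee follows from two comparisons with the first greedy gain. Subadditivity bounds the optimum from above, and the condition on successive gains bounds the greedy value from below. The resulting constant is exact for every budget, and the size of the policy space plays no role. It would be useful to identify natural classes of coupled dynamics for which (1) still holds, since Theorem 1 would apply to them unchanged.

## References

[1] C. Shi, W. A. Suttle, M. Dorothy, and J. Fu. IMAS²: Joint agent selection and information-theoretic coordinated perception in Dec-POMDPs. In *Proc. AAMAS*, 2026. arXiv:2510.20009.

[2] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14 (1978), 265–294.

[3] A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. In *Proc. UAI*, 2005.

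[4] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions—II. *Mathematical Programming Study* 8 (1978), 73–87.

[5] W. Chen, C. Qian, S. Xing, Y. Zhou, and V. G. Crawford. Multi-agent reinforcement learning with submodular reward. arXiv:2603.06810, 2026.

[6] B. Van Over, B. Li, E. K. P. Chong, and A. Pezeshki. A performance bound for the greedy algorithm in a generalized class of string optimization problems. arXiv:2409.05020, 2024.

[7] M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. *Discrete Applied Mathematics* 7 (1984), 251–274.

[8] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed., Chapter 2. Wiley, 2006.

[9] D. S. Hochbaum and A. Pathria. Analysis of the greedy approach in problems of maximum $k$-coverage. *Naval Research Logistics* 45 (1998), 615–627.

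## A Proofs of the Lemma and Propositions

**Proof of Lemma 1.** Fix the policies of all agents. Let $V_j$ consist of agent $j$'s local states $X_j=S_{j,0:T}$, its observations and its actions. Grouping the factors of a trajectory's probability by agent gives
$$
\Pr(x_e,v_1,\dots,v_N)=p(x_e)\prod_jq_j(v_j\mid x_e),
$$
where $p$ is the law of the Markov chain $(\mu_e,P_e)$ and
$$
q_j(v_j\mid x_e)=\mu_j(s_{j,0})\prod_{t\le T}E_j(o_{j,t}\mid s_{e,t},s_{j,t})\prod_{t<T}\pi_j(a_{j,t}\mid o_{j,0:t},a_{j,0:t-1})\,P_j(s_{j,t+1}\mid s_{j,t},a_{j,t}).
$$
Each $q_j(\cdot\mid x_e)$ is a probability distribution that involves no policy other than $\pi_j$.

Hence the $V_j$ are mutually independent given $X_e$. Conditioning further on $X$ constrains each $V_j$ separately, so they remain independent, and $I(X;Y_A)=I(X_e,X_A;Y_A)$. For either target, $I(W;Y_A)$ is thus determined by the law of $(X_e,V_A)$, which involves no policies other than $\pi_A$. In particular, $I(W;Y_j)=f(j,\pi_j)$, and
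$$
f(A,\pi_A)=H(Y_A)-H(Y_A\mid W)\le\sum_{j\in A}\big(H(Y_j)-H(Y_j\mid W)\big)=\sum_{j\in A}f(j,\pi_j).\qquad∎
$$

**Proof of Proposition 1.** Let $\Omega=\{0,\dots,k\}^{k+1}$, with coordinates $\omega_0,\dots,\omega_k$. The environment state is a vector of independent fair bits indexed by $\Omega$, and it never changes. There are $2k$ agents, each with one local state and one action. They observe, respectively, the bits indexed by the sets
$$
G_i=\{\omega:\omega_i=0\},\qquad C_i=\{\omega:\omega_0=i\}\qquad(1\le i\le k).
$$
For either target, the value of a team is the size of the union of its sets. Every set has size $m=(k+1)^k$ and the $C_i$ are disjoint, so $f^\star=km$.

Suppose $G_1,\dots,G_i$ have been chosen, with $0\le i<k$. Every remaining set is defined by a coordinate other than $\omega_1,\dots,\omega_i$, so it has exactly $r^im$ uncovered points. The algorithm may therefore choose $G_{i+1}$, with $\Delta_{i+1}=r^im$. This run satisfies (2) with equality and has value $m\sum_{i<k}r^i=c_kf^\star$. ∎

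**Proof of Proposition 2.** Take $N=4$ and $T=1$. The state is $(B_3,B_4,R_t)$, where $B_3,B_4$ are independent fair bits that never change, $R_t\in\mathbb Z_{16}$, and $R_0=0$.

Agents 3 and 4 have one action each and observe $B_3$ and $B_4$, respectively. Agents 1 and 2 observe independent uniform noise in $\mathbb Z_{16}$ and act in $\mathbb Z_{16}$, with $R_1=A_{1,0}+A_{2,0}$. Their default policy is $A_{j,0}=O_{j,0}$. The classes $\Pi_1,\Pi_2$ may be any classes containing this policy, including singletons, in which case no choice of defaults is involved.

If agent 2 is unselected, $R_1$ is uniform and independent of $(B_3,B_4,Y_1)$, whatever policy agent 1 uses. Then $Y_1$ is independent of $X$. Since $Y_3$ and $Y_4$ are functions of $X$, adding agent 1 gains nothing. The same holds with agents 1 and 2 exchanged. The algorithm thus selects agents 3 and 4, with $\Delta_1=\Delta_2=1$ and value $2$.

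Under their default policies, agents 1 and 2 together determine $R_1$. Hence $f^\star\ge H(R_1)=4$. ∎
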